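# Lower Bounds and Nearly Optimal Constants for Incremental hp-Tree Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binev's hp-algorithm grows a binary tree one leaf at a time. The tree with $N$ leaves yields an error of at most $\frac{2N-1}{N-n+1}\sigma_n$, where $\sigma_n$ is the best error of complexity $n\le N$. At $n=N$ the constant is $2N-1$. For local errors that decrease with the order and are subadditive at every order, we construct an incremental algorithm of polynomial cost with error $\mathcal O(\log N)\sigma_N$. Conversely, every incremental algorithm that inspects only polynomially large orders, even a randomized one, loses a factor $c\log N/\sqrt{\log\log N}$ for infinitely many $N$. Yet nested trees with errors at most $4\sigma_N$ always exist. For deterministic algorithms that see only the current tree, we obtain the constant $\frac{N}{N-n+1}$ without subadditivity and show that it is optimal up to a term $\mathcal O(\log N)$ in the denominator. The lower bounds concern abstract local errors.

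**Keywords:** hp-adaptivity, tree approximation, incremental algorithms, lower bounds.
**MSC numbers:** 41A15, 65D15, 68Q17, 68W25, 68W27.

## 1 Introduction

An hp-adaptive approximation distributes its degrees of freedom between subdividing cells and raising polynomial orders. Good distributions for two consecutive budgets may look very different. Binev [1] showed that near-best ones can nevertheless be read off a single growing tree. We ask how small the near-best constant of such a procedure can be.

The cells form an infinite binary tree with root $\mathcal R$, and $\Delta',\Delta''$ denote the children of $\Delta$. Each cell has local errors $e_p(\Delta)\ge0$, $p\ge1$. We always assume
$$e_{p+1}(\Delta)\le e_p(\Delta). \tag{1.1}$$
Where stated, we also assume
$$e_p(\Delta')+e_p(\Delta'')\le e_p(\Delta)\qquad\text{for all }p\ge1. \tag{1.2}$$
Both conditions hold for squared $L_2$-errors of best polynomial approximation, and both are assumed in [4]. In [1], condition (1.2) is needed only for $p=1$.

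A *partition* $X$ of $\Delta$ is a finite full tree rooted at $\Delta$ with an order $p\ge1$ at each leaf $\nabla$. The pairs $(\nabla,p)$ are its *elements*. Its complexity $|X|$ is the sum of the orders, and its error $\mathcal E(X)$ is the sum of the numbers $e_p(\nabla)$. We write $X_B$ for the restriction of $X$ to one of its nodes $B$, and set
$$\sigma_n(\Delta):=\min\{\mathcal E(X): X\text{ is a partition of }\Delta,\ |X|\le n\},\qquad \sigma_n:=\sigma_n(\mathcal R).$$

For a finite full tree $\mathcal T$ rooted at $\mathcal R$, let $\mathcal P(\Delta,\mathcal T)$ be the number of its leaves contained in $\Delta$. A *trimming* of $\mathcal T$ is a full subtree rooted at $\mathcal R$ whose leaves $\nabla$ receive the orders $\mathcal P(\nabla,\mathcal T)$. The parts cut off are the ghost trees of [1]. Let $E(\mathcal T)$ be the least error of a trimming. By (1.1), it does not increase as $\mathcal T$ grows.

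An *incremental algorithm* starts with $\mathcal T_1=\{\mathcal R\}$ and subdivides one leaf of $\mathcal T_N$ to obtain $\mathcal T_{N+1}$. The algorithm of [1] achieves
$$E(\mathcal T_N)\le\frac{2N-1}{N-n+1}\,\sigma_n,\qquad n\le N. \tag{1.3}$$
This result extends the h-adaptive theory of [2] and is the basis of the finite element method in [4]. Related algorithms treat conforming meshes [3], quarklets [6] and graph signals [7]. We know of no earlier improvement of (1.3) in this generality, nor of a lower bound for it.

The best constant depends on what the algorithm may see. An algorithm has *no look-ahead* if it chooses $\mathcal T_{N+1}$ using only the values $e_p(\Delta)$ with $p\le\mathcal P(\Delta,\mathcal T_N)$, as in [1]. All logarithms below are to base 2.

**Theorem 1.1** *(a) Under (1.1) alone, there is an incremental algorithm with no look-ahead such that*
$$E(\mathcal T_N)\le\frac{N}{N-n+1}\,\sigma_n,\qquad n\le N .$$
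*It obtains $\mathcal T_N$ in $\mathcal O\big(\sum_{\Delta\in\mathcal T_N}\mathcal P(\Delta,\mathcal T_N)\big)$ operations.*

*(b) For every deterministic incremental algorithm with no look-ahead and all $n\le N$, there are local errors satisfying (1.1) and (1.2) with*
$$E(\mathcal T_N)=1,\qquad \sigma_n\le\frac{N-n+1+2\lceil\log N\rceil}{N}.$$

Thus, when $N-n$ is much larger than $\log N$, the possible gain over (1.3) is asymptotically a factor 2. At $n=N$ the constant remains almost linear.

Our main results describe what more information can achieve. An algorithm has *look-ahead $N^\gamma$* if, for every $N$, it produces $\mathcal T_N$ using only local errors of orders $p\le N^\gamma$. It may use these at all cells, and its running time is not restricted.

**Theorem 1.2** *Let $\gamma\ge1$ and $c=1/(48(\gamma+2))$. For every incremental algorithm with look-ahead $N^\gamma$, deterministic or randomized, there are arbitrarily large $N$ for which some local errors satisfying (1.1) and (1.2) and some $n\le N-N^c$ give*
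$$\mathbb E\,E(\mathcal T_N)>c\,\frac{\log N}{\sqrt{\log\log N}}\;\sigma_n .$$

**Theorem 1.3** *There are an absolute constant $C$ and a deterministic incremental algorithm such that, under (1.1) and (1.2),*
$$E(\mathcal T_N)\le C\log N\;\sigma_N\qquad\text{for all }N\ge2 .$$
*Its look-ahead and the number of operations needed to obtain $\mathcal T_N$ are polynomial in $N$.*

The loss in Theorem 1.2 comes from lack of information. Nestedness by itself costs only a constant.

**Proposition 1.4** *Under (1.1), there are nested trees $\mathcal T_N$ with $N$ leaves and $E(\mathcal T_N)\le4\sigma_N$ for all $N$. The constant 4 cannot be lowered, even under (1.2).*

This proposition transfers to hp-trees the doubling and online bidding arguments used for incremental medians [5] and universal scheduling [8]. Those arguments use the whole instance in advance, which the algorithm of Theorem 1.3 cannot do.

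**Remark 1.5** An operation is an evaluation of a local error, an arithmetic operation, a comparison, or a rounding to an integer or a power of two. If evaluating $e_p$ is instead charged a fixed positive power of $p$, Theorem 1.3 remains true, and Theorem 1.2 covers all algorithms of polynomial cost. Our examples satisfy the axioms above. We do not claim that they arise from polynomial approximation of a function.

Sections 2 and 3 prove Theorems 1.1 and 1.2. Section 4 develops three tools and proves Proposition 1.4. Section 5 proves Theorem 1.3.

## 2 Near-Best Results without Look-Ahead

As in [1], we store at each node of the current tree its number of leaves $\mathcal P(\Delta)$ and the error $E(\Delta)$ of the best trimming of its subtree. Thus $E(\Delta)=e_1(\Delta)$ at a leaf, and otherwise
$$E(\Delta)=\min\{e_{\mathcal P(\Delta)}(\Delta),\,E(\Delta')+E(\Delta'')\}.$$
We replace the modified errors of [1] by a rule resembling D'Hondt's apportionment method.

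**Quotient Algorithm (one step):**

(i) starting at $\mathcal R$, move to the child with the larger quotient $E/\mathcal P$, the left one in case of a tie, until a leaf is reached;

(ii) subdivide this leaf and update $\mathcal P$ and $E$ along the path.

The subtree at any node $\Delta$ evolves as if the algorithm had been started at $\Delta$. Let $E_j(\Delta)$ be the value of $E(\Delta)$ when that run has $j$ leaves. It is nonincreasing in $j$.

**Lemma 2.1** *For every partition $X$ of $\Delta$, every $j\ge1$ and every $t\ge0$,*
$$F(X):=\mathcal E(X)+t(|X|-1)\ge\min\{tj,\,E_j(\Delta)\}.$$

**Proof.** We use induction on the number of nodes of $X$. The claim is clear if $|X|>j$, so let $|X|\le j$. If $X$ is a single element, then $\mathcal E(X)\ge e_j(\Delta)\ge E_j(\Delta)$.

Otherwise $j\ge2$ and $F(X)=t+F(X_{\Delta'})+F(X_{\Delta''})$. Let the algorithm put $a$ of its $j$ leaves in $\Delta'$ and $b$ in $\Delta''$. If $E_a(\Delta')\le ta$ and $E_b(\Delta'')\le tb$, induction gives
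$$F(X)\ge E_a(\Delta')+E_b(\Delta'')\ge E_j(\Delta).$$

In the remaining case we may assume $E_a(\Delta')>ta$, so that $F(X_{\Delta'})\ge ta$. If $b>1$, then at the last move into $\Delta''$ the node $\Delta'$ had $a'\le a$ leaves, and
$$\frac{E_{b-1}(\Delta'')}{b-1}\ge\frac{E_{a'}(\Delta')}{a'}\ge\frac{E_a(\Delta')}{a}>t .$$
Hence $F(X_{\Delta''})\ge t(b-1)$, which also holds for $b=1$. Therefore $F(X)\ge t+ta+t(b-1)=tj$. ∎

All our examples have the following form. Let $\mu$ be a finite measure on $\mathcal R$. Let $\tau(\Delta)\in\mathbb N\cup\{\infty\}$ be *thresholds* that do not increase from parent to child. Then
$$e_p(\Delta):=\begin{cases}\mu(\Delta),&p<\tau(\Delta),\\ 0,&p\ge\tau(\Delta)\end{cases} \tag{2.1}$$
satisfies (1.1) and (1.2). Call a cell *unresolved* in $\mathcal T$ if every node $\Delta$ meeting it has $\mathcal P(\Delta,\mathcal T)<\tau(\Delta)$. In any trimming, an element meeting such a cell has error equal to its mass. Hence
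$$E(\mathcal T)\ge\mu(\text{union of the unresolved cells}). \tag{2.2}$$

**Proof of Theorem 1.1.** For (a), apply Lemma 2.1 to a best partition of complexity at most $n$, with $j=N$ and $t=E(\mathcal T_N)/N$. This gives $\sigma_n\ge(N-n+1)t$. Each step spends a bounded number of operations per node whose count $\mathcal P$ increases, which proves the cost bound.

For (b), identify the cells with the dyadic subintervals of $[0,1)$. Run the algorithm on (2.1) with Lebesgue measure and $\tau\equiv\infty$, so that $E(\mathcal T_N)=1$. Put $r=\lceil\log N\rceil$ and $b=N-n+2r$. If $b+1\ge N$, this example already proves the claim.

Otherwise put $q=\lceil b2^r/N\rceil$. By averaging, some union $\Gamma$ of $q$ cyclically consecutive dyadic intervals of length $2^{-r}$ contains the left endpoints of at least $b$ leaves of $\mathcal T_N$. Its length is at most $(b+1)/N$.

Subdivide exactly those cells that meet both $\Gamma$ and its complement. These are the root and at most two cells on each of the levels $1,\dots,r-1$. The resulting tree $T$ therefore has at most $2r$ leaves. For each leaf $Z$ of $T$ outside $\Gamma$, change the threshold on $Z$ and its descendants to $\mathcal P(Z,\mathcal T_N)+1$.

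No value $e_p(\Delta)$ with $p\le\mathcal P(\Delta,\mathcal T_N)$ has changed. The algorithm thus produces the same tree, still with error 1. Now give each leaf of $T$ outside $\Gamma$ its threshold as order, and give the other leaves order 1. This partition has complexity at most $N-b+2r=n$ and error at most $(b+1)/N$. ∎

## 3 A Lower Bound for Strategies with Look-Ahead

We attach many cells to long paths, with so much total mass that the algorithm must resolve some of them early. Later, high orders become effective on the cells beside the path to one resolved cell $B$. A good partition then abandons $B$. The algorithm cannot take back the leaves it has spent there, and the geometric growth of the thresholds prevents it from saving them cheaply elsewhere.

**Proof of Theorem 1.2.** Fix a large integer $r$ and put
$$\rho=2^r,\quad J=\lceil2\rho/\sqrt r\,\rceil,\quad L=rJ,\quad s=2^L,\quad N_0=2^{3L+2},\quad Q=\lfloor N_0^\gamma\rfloor+1 .$$

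*The first instance.* The root is the only node of generation 0. Let $\Delta_0$ be a node of generation $j<J$. For $i=1,\dots,L$, let $\Delta_i$ and $B_i$ be the left and right children of $\Delta_{i-1}$. We call $B_i$ a *side cell* of generation $j$ and rank $i$. The $\rho$ descendants $r$ levels below $\Delta_L$ are nodes of generation $j+1$. The $\rho^J=2^L$ nodes of generation $J$ are the *terminal cells*.

The side cells and terminal cells tile $\mathcal R$. Give each terminal cell mass $\rho^{-J}$ and each side cell of generation $j$ mass $\rho^{-j-1}$. Set $\tau=s2^i$ on each side cell of rank $i$ and its descendants, and $\tau=\infty$ elsewhere. A side cell $B$ is then unresolved in $\mathcal T$ exactly when $\mathcal P(B,\mathcal T)<\tau(B)$.

The side cells have total mass $JL/\rho\ge4\rho$. The terminal cells inside a node of generation $j$ have total mass $\rho^{-j}$. Giving each side cell its threshold as order, and each terminal cell order 1, yields error 1 and complexity at most
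$$2^L s(2^{L+1}-2)+2^L\le N_0/2 .$$
Thus $\sigma_{N_0-s}\le1$.

Suppose first that every side cell is unresolved in $\mathcal T_{N_0}$ with probability at least $1/2$. Then (2.2) gives $\mathbb E\,E(\mathcal T_{N_0})\ge2\rho$, and we take $N=N_0$ and $n=N-s$.

*The second instance.* Otherwise some side cell $B$, of generation $j$ and rank $k$, satisfies
$$\mathcal P(B,\mathcal T_{N_0})\ge s2^k \tag{3.1}$$
with probability at least $1/2$. Consider the smallest full tree rooted at $\mathcal R$ that contains $B$. Its leaves other than $B$ are of three kinds:

1. the side cells of ranks $1,\dots,k-1$ that precede $B$ in its own generation;
2. side cells of earlier generations, each of mass at least $\rho^{-j}$;
3. $z\ge1$ further cells, each containing terminal cells of total mass at least $\rho^{-j}$.

Let $S$ be the sum of the thresholds of the cells of the second kind. Replace $\tau$ by $\min\{\tau,Q\}$ on the cells of the third kind and their descendants. No error of order less than $Q$ changes, so (3.1) still holds with probability at least $1/2$.

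Give $B$ order 1 and every other leaf its new threshold as order. This shows that
$$\sigma_n\le\rho^{-j-1}\qquad\text{for}\quad n=zQ+S+s(2^k-2)+1 .$$
Put $N=n+s$. Then $N_0<N<zQ+S+s2^k$.

Whenever (3.1) holds, $\mathcal T_N$ has at least $s2^k$ leaves in $B$. Some cell of the second or third kind therefore has fewer leaves than its threshold. If it is of the second kind, it is unresolved. If it is of the third kind, all its terminal cells are unresolved. In either case (2.2) gives $E(\mathcal T_N)\ge\rho^{-j}$. Hence $\mathbb E\,E(\mathcal T_N)\ge\rho^{-j}/2$.

*The parameters.* In both cases $\mathbb E\,E(\mathcal T_N)>\frac\rho4\sigma_n$ and $N-n=s$. The partition in the second instance has at most $N_0/2$ elements, each of order at most $Q$. So in both cases $N_0\le N\le N_0Q\le N_0^{\gamma+2}$, and
$$L\le\log N\le4(\gamma+2)L .$$
This gives $s\ge N^c$. Moreover, $\rho\le L\le3\rho\sqrt r$, whence $r\le\log\log N$ and
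$$\frac\rho4\ge\frac{L}{12\sqrt r}\ge c\,\frac{\log N}{\sqrt{\log\log N}} .$$
Letting $r\to\infty$ completes the proof. ∎

**Remark 3.1** Consider any deterministic algorithm that makes finitely many evaluations per step. We can choose $Q>N_0$ above all orders that it inspects on the first instance before producing $\mathcal T_{N_0}$. The proof still forces a loss of $\rho/4$. Hence no such algorithm, whatever its cost, satisfies $E(\mathcal T_N)\le C\sigma_N$ with an absolute constant for all errors obeying (1.1) and (1.2).

## 4 Growing a Tree under Constraints

A partition $X$ of a node $\Delta$ is *compatible* with $\mathcal T$ if each of its elements $(\nabla,p)$ has $p\ge\mathcal P(\nabla,\mathcal T)$. In that case
$$|X|\ge\mathcal P(\Delta,\mathcal T), \tag{4.1}$$
since every leaf of $\mathcal T$ in $\Delta$ lies in a leaf of $X$ or strictly contains one.

To *raise* $X$ means to replace each order $p$ by $\max\{p,\mathcal P(\nabla,\mathcal T)\}$. This makes $X$ compatible, does not increase its error, and adds at most $\mathcal P(\Delta,\mathcal T)$ to its complexity.

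**Lemma 4.1** *Let $\mathcal F$ be a family of partitions of arbitrary nodes, all compatible with $\mathcal T$. If no leaf of $\mathcal T$ can be subdivided while keeping them all compatible, then $E(\mathcal T)\le\sum_{X\in\mathcal F}\mathcal E(X)$.*

**Proof.** Every leaf of $\mathcal T$ lies in a node $\nabla$ such that $(\nabla,\mathcal P(\nabla,\mathcal T))$ is an element of a member of $\mathcal F$. The maximal such nodes are the leaves of a trimming, and its error is bounded by the stated sum. ∎

**Proof of Proposition 1.4.** For $x\in2^{\mathbb Z}$, let $G_x$ be a partition of $\mathcal R$ of least complexity with error at most $x$, if one exists. Start with a power of two $y\ge e_1(\mathcal R)$. Subdivide a leaf whenever this keeps all $G_x$ with $x\le y$ compatible. If that is impossible, the current error is at most $2y$ by Lemma 4.1, and we halve $y$. If $y$ is halved infinitely often at one tree, the error is zero and we continue arbitrarily.

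Let $x\ge\sigma_N$ be a power of two. If $x$ exceeds the initial $y$, then $E(\mathcal T_N)\le x$. Otherwise $|G_x|\le N$ and (4.1) force $y$ to be halved from $x$ before the tree exceeds $N$ leaves. Thus $E(\mathcal T_N)\le2x$ for every such $x$, which gives $E(\mathcal T_N)\le4\sigma_N$.

For sharpness we use the lower bound for online bidding [5, Theorem 4(b)]. For every $C<4$ there is an $L$ with the following property. For every set of bids in $\{1,\dots,L\}$ containing $L$, there is an $i\le L$ such that the bids up to and including the first bid $\ge i$ sum to more than $Ci$.

Take one path with side cells $B_1,\dots,B_L$ as in Section 3. Give $B_l$ mass $l$, with threshold $1+2^l$ on it and its descendants. Put no mass elsewhere, and let all other thresholds be infinite. For $N_i=1+\sum_l(1+2^l)-2^i$ we have $\sigma_{N_i}\le i$.

Given nested trees, let $F_i$ be the set of indices $l$ for which $B_l$ is unresolved in $\mathcal T_{N_i}$. These sets increase with $i$. Each $F_i$ contains an index $\ge i$, because $\sum_{l<i}2^l<2^i$. Take the numbers $\max F_i$ as bids. All bids up to and including the first one $\ge i$ belong to $F_i$, so by (2.2) their sum is at most $E(\mathcal T_{N_i})$. Hence $E(\mathcal T_{N_i})>C\sigma_{N_i}$ for some $i$. ∎

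The next lemma finds good partitions for one prescribed complexity. The rounding is the usual one for knapsack problems. The counting step is a monomial case of Gerstenhaber's theorem on commuting matrices [9], and we prove it directly.

**Lemma 4.2** *Given $\mathcal T$, $\Delta$ and $j\ge\max\{1,\mathcal P(\Delta,\mathcal T)\}$, consider the partitions of $\Delta$ that are compatible with $\mathcal T$ and have complexity at most $j$. One of them with at most twice the least error can be computed in a number of operations polynomial in $j$, using only orders up to $j$.*

**Proof.** First ignore compatibility. Theorem 1.1(a), applied at $\Delta$, gives a partition with error $E\in[\sigma_j(\Delta),j\sigma_j(\Delta)]$. If $E=0$, we are done. Otherwise put $\eta=E/j^2$ and $\hat e_p=\lfloor e_p/\eta\rfloor$. The least rounded error at complexity at most $j$ does not exceed $j^2$. A partition attaining it has true error at most $\sigma_j(\Delta)+j\eta\le2\sigma_j(\Delta)$.

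Call $(i,x)\in\mathbb Z_{\ge0}^2$ *feasible at $\nabla$* if $\nabla$ has a partition of complexity at most $i$ and rounded error at most $x$. For $i\ge1$ we test this recursively, storing all answers and witnesses.

- If $\hat e_i(\nabla)\le x$, answer yes. Otherwise, if $i=1$, answer no.
- Otherwise test $(i-1,x)$ at $\nabla$, and answer yes if it is feasible.
- Otherwise *split*. For all $1\le i'<i$ and $0\le x'\le x$, test $(i',x')$ at $\nabla'$. Only if it is feasible, test $(i-i',x-x')$ at $\nabla''$. Answer yes exactly if some pair of tests succeeds.

We run the tests $(j,x)$, $x\le j^2$, at $\Delta$. To count the nodes visited, let $\mathcal Y(\nabla)$ consist of the points of $\mathbb Z_{\ge0}^2$ that are coordinatewise at most $(i-1,x)$ for some test $(i,x)$ that splits at $\nabla$. All these points are infeasible at $\nabla$. Let $S$ be the set of points of $\mathcal Y(\nabla)$ that are feasible at $\nabla'$. Then $\mathcal Y(\nabla')\subseteq\mathcal Y(\nabla)\setminus S$.

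If $v\in\mathcal Y(\nabla'')$, the splitting rule provides $u\in S$ with $u+v\in\mathcal Y(\nabla)$. The whole lattice rectangle between $u$ and $u+v$ then lies in $S$. Consequently, if row $b\ge0$ of $\mathcal Y(\nabla'')$ has $w$ points, the $(b+1)$-st longest row of $S$ has at least $w$ points. Summing over $b$ gives $\#\mathcal Y(\nabla'')\le\#S$, and so
$$\#\mathcal Y(\nabla')+\#\mathcal Y(\nabla'')\le\#\mathcal Y(\nabla).$$
Splitting therefore occurs at no more than $j(j^2+1)$ nodes per level, and on fewer than $j$ levels. Each node receives at most $j(j^2+1)$ distinct tests, so the cost is polynomial.

Compatibility is automatic unless $\Delta$ is an internal node of $\mathcal T$. In that case, apply the above at the leaves of $\mathcal T$ in $\Delta$ for all budgets up to $j$, and work upward. At each internal node and for each budget, take the best of the compatible single elements and the unions of two partitions already found for the children. This preserves the factor 2. ∎

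Let $h_j(\Delta)$ be the error returned by Lemma 4.2 for $\mathcal T=\{\mathcal R\}$. Then
$$\sigma_j(\Delta)\le h_j(\Delta)\le2\sigma_j(\Delta). \tag{4.2}$$

An incremental algorithm must keep adding leaves even when its error is already small enough. For this purpose we use *filling steps*. A filling step descends from the root, always to a child $\nabla$ with the larger value of $h_{\mathcal P(\nabla)^2}(\nabla)$, and subdivides the leaf reached.

**Lemma 4.3** *Let $\mathcal T^+$ have $m$ leaves and arise from $\mathcal T$ by filling steps. Let $X$ be a partition of $\mathcal R$ compatible with $\mathcal T$, with $|X|>m^2$. Then some $X^+$ compatible with $\mathcal T^+$ has $|X^+|\le|X|$ and $\mathcal E(X^+)\le3\mathcal E(X)$. It is obtained by changing $X$ only inside nodes $\Delta$ of $X$ with $\sigma_{m^2}(\Delta)\le3\mathcal E(X)$.*

**Proof.** Write $u(\Delta)=\mathcal P(\Delta,\mathcal T^+)$. Call a node *touched* if a filling step subdivided it or one of its descendants. On an untouched node, $X$ is already compatible with $\mathcal T^+$.

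We show by induction that if $|X_\Delta|>(u(\Delta)-1)^2$, then $X_\Delta$ can be made compatible without increasing its complexity and with its error at most tripled. The root satisfies this hypothesis.

If $X_\Delta$ is a single element, its order is at least $(u(\Delta)-1)^2+1\ge u(\Delta)$, and no change is needed. Otherwise, if every touched child satisfies the hypothesis, we apply induction to those children.

In the remaining case some touched child, say $\Delta'$, has $|X_{\Delta'}|\le a^2$, where $a=u(\Delta')-1\ge1$. Put $b=u(\Delta'')\ge1$. The comparison made at the last move into $\Delta'$, together with (4.2), gives
$$\sigma_{b^2}(\Delta'')\le2\sigma_{a^2}(\Delta')\le2\mathcal E(X_{\Delta'}).$$
Replace $X_{\Delta''}$ by a partition attaining $\sigma_{b^2}(\Delta'')$, and raise the resulting partition of $\Delta$. Its error is at most $3\mathcal E(X_\Delta)$. Its complexity is at most
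$$a^2+b^2+a+b+1\le(a+b)^2+1\le\min\{|X_\Delta|,m^2\}.$$
This completes the induction and also proves the last assertion. ∎

## 5 Adaptive Strategy with a Logarithmic Constant

Section 3 shows that an algorithm needs cells where it deliberately holds back. Leaves saved there can later make up for leaves spent in the wrong place. We set aside such reserves along each path, separately for each dyadic size of the possible waste.

Fix
$$K=48,\qquad D=4K,\qquad m_k=2^{D^k-1},\qquad M_k=2m_k^2,\qquad\Theta_k=D^{k+1}\qquad(k\ge0).$$
Write $U_k=\mathcal T_{m_k}$, so that $U_0=\{\mathcal R\}$. Stage $k\ge1$ grows $U_{k-1}$ into $U_k$. Within a stage we drop the index from $m$, $M$ and $\Theta$.

**Menus.** For a node $B$, apply Lemma 4.2 with the tree $U_{k-1}$ for all allowed $j\le2M$, in increasing order. Keep the first output, and then each output whose error is less than half that of the last one kept. Finally, delete any kept partition whose complexity is at least that of a later one.

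The resulting list is the *menu* of $B$. Its complexities increase. An entry $G$ and all later entries together have error at most $2\mathcal E(G)$. For each partition $X$ of $B$ compatible with $U_{k-1}$ and with $|X|\le2M$, there is an entry $\bar X$ such that
$$|\bar X|\le|X|,\qquad\mathcal E(\bar X)\le4\mathcal E(X). \tag{5.1}$$

**Heavy nodes.** Given $W\in2^{\mathbb Z}$, call a node *heavy* if it and all its ancestors satisfy $h_M>\Theta W$. We use this definition for $k=0$ as well. By (4.2), a node that is heavy at stage $k$ is heavy at stage $k-1$. A *border node* is a non-heavy child of a heavy node.

**Types.** The *types* of stage $k$ are the following triples $(I,\lambda,\Lambda)$, for $a=1,\dots,k$ and $j=k-a$:
$$\big(K^{a-1},\ \tfrac12,\ m_{j+1}\big)\qquad\text{and}\qquad\big(2\Theta_jK^{a-1},\ 2^{-a}m_j,\ 2m_j\big). \tag{5.2}$$
In each type, $\Lambda/\lambda$ is a power of two. Since $D=4K$, we have
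$$2KI\le\Theta,\qquad\sum_{\text{types}}I\Big(1+\log\frac\Lambda\lambda\Big)\le2D^k\sum_{a\ge1}(a+3)4^{1-a}\le\frac{\Theta}{16}. \tag{5.3}$$

**Reserves.** Carry out the following separately for each $W$ and each type, with $V=4IW$. Each heavy node receives a label $(\ell,w)$. The root, if heavy, receives $(\lambda,0)$.

Let a heavy node have label $(\ell,w)$. If $\ell\le\Lambda$, consider each border child $B$ whose menu has entries of error at most $V$. Among these entries, select the first one $G_B$ that minimizes the penalized complexity
$$|G|+\ell\,\mathcal E(G)/V. \tag{5.4}$$
For a heavy child, let $w'$ be $w$ plus the error of the entry selected for its sibling, if there is one. This child receives $(\ell,w')$ if $w'<2V$, and $(2\ell,0)$ otherwise.

An entry is *reserved* if it, or an earlier entry of the same menu, is selected for some $W$ and some type. The reserved entries of $B$ depend only on data at the ancestors of $B$ and their children.

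**Lemma 5.1** *Assume (1.2). If $\mathcal T$ has at most $m$ leaves, the reserved entries of its nodes have total error at most $8D^k\sigma_M$.*

**Proof.** Fix $W$, a type, and a path of heavy nodes starting at the root. The nodes on this path with a given $\ell$ are consecutive. The selections at the children of all but the last of them have total error less than $2V$. The last one adds at most $2V$. The corresponding reserved entries therefore have error at most $8V=32IW$. Summing over $\ell$ and the types, (5.3) bounds the total for this path by $2\Theta W$.

Condition (1.2) implies $\sigma_M(\Delta')+\sigma_M(\Delta'')\le\sigma_M(\Delta)$. Indeed, we can restrict a best partition to the children, or use (1.2) if it is a single element. By (4.2), any $r$ disjoint heavy nodes thus satisfy $r\Theta W\le2\sigma_M$. It follows that the heavy nodes of $\mathcal T$ are covered by at most $\min\{m,2\sigma_M/(\Theta W)\}$ paths.

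The contribution of $W$ is therefore at most $2\min\{m\Theta W,2\sigma_M\}$, and it vanishes unless $\Theta W<2\sigma_M$. The $\log m$ largest such $W$ contribute at most $4\sigma_M$ each. The others contribute at most $8\sigma_M$ together. Since $\log m=D^k-1$, the claim follows. ∎

**Reserve Algorithm (stage $k$):**

(i) declare all entries of the menu of $\mathcal R$ *active*;

(ii) if the tree has $m$ leaves, end the stage;

(iii) if some leaf can be subdivided while keeping compatible all active entries and all reserved entries of the current nodes, subdivide the leftmost such leaf and go to (ii);

(iv) if there is an active entry of complexity at most $m^2$, *release* the first active entry, making it inactive, and go to (iii);

(v) make filling steps until the tree has $m$ leaves.

Let $U_k^-$ be the tree before the filling steps, with $U_k^-=U_k$ if there are none. Every reserved entry is compatible with $U_k^-$. Indeed, all entries are compatible at the start of the stage. Those of $B$ remain so while $B$ is not an internal node, and step (iii) protects them from the moment $B$ is in the tree.

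When an entry $G$ is released, the tree has at most $|G|$ leaves by (4.1). Lemmas 4.1 and 5.1 therefore give, for every $G$ released in stage $k$,
$$E(\mathcal T_N)\le2\mathcal E(G)+8D^k\sigma_{M_k}\qquad\text{for all }N\ge|G|. \tag{5.5}$$

It remains to show that a good partition of complexity $N$ survives the stages that are too early to see it. Fix $N$, a partition $A$ attaining $\sigma_N$, and $W\in2^{\mathbb Z}$ with $W\ge\sigma_N$. From now on, heaviness refers to this $W$.

A *$k$-variant* is a partition obtained by changing $A$ only inside its nodes that are not heavy at stage $k$. Every $(k-1)$-variant is a $k$-variant. For $I\ge1$ define the integer
$$d_k(I):=\min\{|X|-N:\ X\text{ is a $k$-variant compatible with }U_k,\ \mathcal E(X)\le IW\}.$$
It is nonincreasing in $I$, and raising $A$ shows that $d_k(1)\le m_k$. Call stage $k$ *rich* if
$$d_k(2\Theta_k)\le1-m_k .$$
Stage 0 is rich.

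**Lemma 5.2** *Suppose that $k\ge1$, $N>2M_k$, and stage $k$ is not rich. Then every type of stage $k$ satisfies*
$$d_k(KI)\le\max\{d_{k-1}(I)+\lambda,\ d_k(I)-\Lambda\}. \tag{5.6}$$

**Proof.** We first note two facts about any $k$-variant $X$ with $\mathcal E(X)\le\Theta W$.

(a) We have $|X|>N-2m$. Otherwise raising $X$ would show that the stage is rich.

(b) If $|X|\le N+m$, then $|X_B|\le M+3m$ for every maximal non-heavy node $B$ of $A$. Otherwise use $h_M(B)\le\Theta W$ to replace $X_B$ by a partition of complexity at most $M$ and error at most $\Theta W$, and then raise. The result has complexity at most $N-m$ and error at most $2\Theta W$, so the stage would again be rich.

Since $N-2m>M+3m$, these facts applied to $A$ show that the root is heavy. The maximal non-heavy nodes of $A$ thus form a set $\mathcal B$ of border nodes. A heavy leaf $\nabla$ of $A$ has error at most $W<\sigma_M(\nabla)$. Its order therefore exceeds $M$ and causes no incompatibility with $U_k$.

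Let $X$ attain $d_{k-1}(I)$ and let $Y$ attain $d_k(I)$. Both are $k$-variants compatible with $U_{k-1}$, and (b) applies to both. For $B\in\mathcal B$, (5.1) provides entries $\bar X_B$ and $\bar Y_B$, with
$$\sum_{B\in\mathcal B}\mathcal E(\bar X_B)\le V,\qquad\sum_{B\in\mathcal B}\mathcal E(\bar Y_B)\le V. \tag{5.7}$$

Let $\ell_B$ be the first component of the label of the parent of $B$. If $\ell_B\le\Lambda$, then $G_B$ is defined, and its minimality in (5.4) gives
$$|G_B|\le|X_B|+\frac{\ell_B}{V}\big(\mathcal E(\bar X_B)-\mathcal E(G_B)\big). \tag{5.8}$$
The same holds with $Y$ in place of $X$.

Let $\ell^*$ be the largest value of $\ell$ at a heavy node of $A$. If $\ell^*=\lambda$, put $\mathcal C=\emptyset$. Otherwise, follow the path to a node attaining $\ell^*$. Let $\mathcal C$ consist of the border nodes whose selections were accumulated along this path to double $\ell^*/2$. They are siblings of nodes of $A$, so $\mathcal C\subseteq\mathcal B$. Moreover,
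$$\ell_B=\ell^*/2\quad(B\in\mathcal C),\qquad2V\le\sum_{B\in\mathcal C}\mathcal E(G_B)\le3V. \tag{5.9}$$

*Case $\ell^*\le\Lambda$.* Define a $k$-variant $Z$ as follows. For $B\in\mathcal B$, put $Z_B=G_B$ if $B\in\mathcal C$ or $\mathcal E(\bar X_B)>\mathcal E(G_B)$. Otherwise put $Z_B=\bar X_B$. Every $Z_B$ is reserved. By (5.7) and (5.8),
$$|Z|\le|X|+\ell^*-\frac{\ell^*}{2V}\sum_{B\in\mathcal C}\mathcal E(G_B)\le|X|+\lambda .$$
The last inequality uses $\ell^*=\lambda$ if $\mathcal C$ is empty, and (5.9) otherwise.

*Case $\ell^*>\Lambda$.* Then $\ell^*=2\Lambda$. Obtain $Z$ from $Y$ by putting $Z_B=G_B$ for $B\in\mathcal C$. By (5.7)–(5.9),
$$|Z|\le|Y|+\frac\Lambda V(V-2V)=|Y|-\Lambda .$$

In both cases $Z$ is a $k$-variant compatible with $U_k^-$. Its error is at most $3V$ on $\mathcal C$ and at most $V$ elsewhere, so $\mathcal E(Z)\le16IW\le\Theta W$. By (a), $|Z|>m^2$. Lemma 4.3 now gives $Z^+$ compatible with $U_k$, with $|Z^+|\le|Z|$ and $\mathcal E(Z^+)\le KIW$. The changes take place inside nodes with
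$$h_M\le2\sigma_{m^2}\le2KIW\le\Theta W .$$
These nodes are not heavy. Hence $Z^+$ is a $k$-variant, and (5.6) follows. ∎

**Lemma 5.3** *If $k=0$ or $N>2M_k$, then $d_k(2\Theta_k)\le0$.*

**Proof.** We first claim that if $j+a\le k$ and none of the stages $j+1,\dots,j+a$ is rich, then
$$d_{j+a}(K^a)\le m_j. \tag{5.10}$$
This holds for $a=0$. For $a\ge1$, apply (5.6) at stage $j+a$ to the first type in (5.2). Use the induction hypothesis for the pairs $(j,a-1)$ and $(j+1,a-1)$. This gives the bound $\max\{m_j+\frac12,0\}$, and integrality proves (5.10).

Now let $j\le k$ be the last rich stage. We claim that
$$d_{j+a}(2\Theta_jK^a)\le1-2^{-a}m_j,\qquad0\le a\le k-j. \tag{5.11}$$
For $a=0$ this is the definition of richness. For $a\ge1$, apply (5.6) at stage $j+a$ to the second type in (5.2). By induction, the first term of the maximum is at most $1-2^{1-a}m_j+2^{-a}m_j$. Since $2\Theta_jK^{a-1}\ge K^a$, estimate (5.10) bounds the second term by $m_j-2m_j$. This proves (5.11).

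Take $a=k-j$. The left side of (5.11) is an integer less than 1, and $\Theta_jK^{k-j}\le\Theta_k$. ∎

**Proof of Theorem 1.3.** Let $k\ge1$ be least with $N\le2M_k$. By Lemma 5.3 for $k-1$ and by (5.1), the menu of $\mathcal R$ at stage $k$ has an entry $G$ with
$$|G|\le N,\qquad\mathcal E(G)\le8D^kW .$$
If $G$ is released in stage $k$ and $N\le M_k$, then (5.5) gives $E(\mathcal T_N)\le24D^kW$.

In every other case, some partition compatible with $U_k$ has complexity at most $N$ and error at most $3\mathcal E(G)$:

- If $G$ is released and $N>M_k$, raise $G$. Its complexity becomes at most $m_k^2+m_k\le N$.
- If $G$ is not released and there are no filling steps, take $G$ itself.
- If $G$ is not released and there are filling steps, then $|G|>m_k^2$, and Lemma 4.3 applies.

The menu of $\mathcal R$ at stage $k+1$ then has an entry $G'$ with $|G'|\le N$ and $\mathcal E(G')\le96D^kW$. Since $N\le4m_k^2<m_{k+1}$, that stage can neither end nor reach step (v) while $G'$ is active. So $G'$ is released, and (5.5) gives
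$$E(\mathcal T_N)\le192D^kW+8D^{k+1}W=9D^{k+1}W .$$

This last bound thus holds in all cases, for every power of two $W\ge\sigma_N$. The minimality of $k$ gives $D^{k-1}\le\log N$. Therefore
$$E(\mathcal T_N)\le18D^2\log N\;\sigma_N .$$

It remains to bound the cost. If $\mathcal T_N$ is produced in stage $k$, then $m=2^{D-1}m_{k-1}^D\le N^{2D}$. The stage needs menus and values $h_j$ only at the nodes of $U_k$, and only for orders up to $4m^2$. By Lemma 4.2, these are computed at a cost polynomial in $m$.

Only polynomially many $W$ have to be tried when the reserved entries of a node are determined. Each decision in their construction compares $W$ with a breakpoint. A positive breakpoint is within a factor $m^{\mathcal O(1)}$ of a value $h_M$ or of the error of a menu entry, for the following reasons:

- $1\le I\le\Theta\le m$, and $1/m\le\ell\le m$ in (5.4);
- an accumulated error $w'$ has at most $m$ terms;
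- two entries of a menu differ in complexity by an integer between 1 and $2M$, and in error by at least half the larger error.

It suffices to try the powers of two in these ranges and the next one on each side of each range, since no decision changes outside the ranges. All other work in the stage is polynomial in $m$. Summing over the stages completes the proof. ∎

**Remark 5.4** The constant and the polynomial degree in Theorem 1.3 are large, and we have not optimized them. For computation, the Quotient Algorithm is the relevant one. Theorems 1.2 and 1.3 determine the exponent of $\log N$ but leave a factor $\sqrt{\log\log N}$ open. The upper bound uses (1.2) only in Lemma 5.1. We do not know whether it holds when subadditivity is assumed only for $p=1$.

## References

[1] P. Binev, *Tree approximation for hp-adaptivity*, preprint 2015:07; SIAM J. Numer. Anal. **56** (2018), 3346–3357.

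[2] P. Binev and R. DeVore, *Fast computation in adaptive tree approximation*, Numer. Math. **97** (2004), 193–217.

[3] P. Binev, F. Fierro, and A. Veeser, *Near-best adaptive approximation on conforming meshes*, arXiv:1912.13437.

[4] C. Canuto, R. H. Nochetto, R. Stevenson, and M. Verani, *Convergence and optimality of hp-AFEM*, Numer. Math. **135** (2017), 1073–1119.

[5] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, *Oblivious medians via online bidding* (extended abstract), arXiv:cs/0504103.

[6] S. Dahlke, M. Hovemann, T. Raasch, and D. Vogel, *Adaptive quarklet tree approximation*, Adv. Comput. Math. (2024), doi:10.1007/s10444-024-10205-9.

[7] G. Elefante, W. Erb, and M. Multerer, *hp-adaptive trees for graph signal approximation*, arXiv:2609.11701.

[8] L. Epstein, A. Levin, A. Marchetti-Spaccamela, N. Megow, J. Mestre, M. Skutella, and L. Stougie, *Universal sequencing on an unreliable machine*, SIAM J. Comput. **41** (2012), 565–586.

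[9] M. Gerstenhaber, *On dominance and varieties of commuting matrices*, Ann. of Math. **73** (1961), 324–348.
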